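# Regular generators of quasiconvex functions: characterization and a sharp Dini test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality conditions of Suzuki and Kuroiwa, in the multiobjective form due to Kanzi and Soleimani-damaneh, require each objective to be the maximum of a compact family of $C^1$ nondecreasing functions of linear forms. We determine which functions have such a representation on compact convex sets. A $C^1$ quasiconvex function has one if and only if its gradient is constant on every segment on which the function is constant. In dimension at least two, all strongly quasiconvex finite maxima of $C^{1,\omega}$ functions without critical points have one if and only if $\int_0^1\omega(t)\,dt/t<\infty$. With infinitely many pieces, the representation can fail even under weak convexity. For objectives that have the representation and no critical points, we characterize weak efficiency over a compact convex set by a smoothly penalized weighted sum.

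**Keywords** Quasiconvex function · Generator · Dini condition · Nonsmooth optimization · Multiobjective programming

**Mathematics Subject Classification** 26B25 · 49J52 · 90C26 · 90C29

## 1 Introduction

This paper concerns the representation of quasiconvex functions, their first-order nonsmooth analysis, and optimality conditions for problems with several objectives.

A convex function is a supremum of affine functions. Penot and Volle [13] proved the quasiconvex counterpart: a lower semicontinuous quasiconvex function has the form $\sup_t k_t(w_t^Tx)$ with nondecreasing $k_t$. Finite families of this kind have recently been used for approximation [12]. Suzuki and Kuroiwa [15] called the family $(k_t,w_t)$ a generator, and obtained a subdifferential by differentiating its active members.

In multiobjective programming, Kanzi and Soleimani-damaneh [8, Theorem 3.3] derived a KKT condition for weakly efficient solutions in terms of this subdifferential. They assume that the index set is compact and that the derivatives of the $k_t$ vary continuously. We call such generators *regular*. Every continuous quasiconvex function has a generator, so it is natural to ask: **which functions have a regular one?** To our knowledge, this question has not been studied.

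Several earlier results come close to it. Local maxima of compact families of arbitrary $C^1$ functions, in the sense of a representation near each point, are Spingarn's lower-$C^1$ functions [14]. Daniilidis and Georgiev [4] identified them with the approximately convex functions of [11]. The Q-subdifferential of Martínez-Legaz and Sach [10] describes a differentiable quasiaffine minorant at a single point, without uniformity. Nonparallel flat pieces of level sets are a classical obstruction to convexifying a quasiconvex function [5,7]. Finally, Mangasarian [9] and Burke and Ferris [1] showed that first-order information is constant on the solution set of a convex program. The quasiconvex versions in [6] and [8, Theorem 3.5] retain the directions of subgradients, but not their lengths.

We answer the question for representations on compact convex sets, which is what local optimality conditions use. Theorem 3.1 gives an intrinsic criterion. In the absence of critical points, it is approximate convexity with the error measured by $|f(x)-f(y)|$ in place of $|x-y|$. For $C^1$ quasiconvex functions, the criterion is exactly the conclusion of Mangasarian's theorem (Theorem 3.2). In particular, every strongly quasiconvex $C^1$ function qualifies.

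One might expect the same of strongly quasiconvex lower-$C^1$ functions. Our main result, Theorems 3.3 and 3.4, shows that this is false and locates the exact threshold for finitely many pieces. For strongly quasiconvex finite maxima without critical points, Dini continuity of the gradients of the pieces suffices. Every modulus that violates the Dini condition admits a counterexample with four pieces, in every dimension $n\ge2$. Theorem 3.5 draws the consequences for weakly efficient solutions and their multipliers.

Definitions are collected in Sect. 2, and the results are proved in Sect. 3.

## 2 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, and $|\cdot|$ is the Euclidean norm. A *body* is a compact convex subset of $\Omega$ with nonempty interior. Every body lies in the interior of another one.

A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a modulus, $\mu(t)/t$ is nonincreasing and $2\int_0^t\mu\ge t\mu(t)$. Every bounded function on $(0,\infty)$ that tends to zero at $0$ is majorized by a modulus.

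For a modulus $\omega$, we write $g\in C^{1,\omega}$ if $|\nabla g(x)-\nabla g(y)|\le C\omega(|x-y|)$ on each compact set, with $C$ depending on the set. We call $\omega$ a *Dini modulus* if $\int_0^1\omega(t)\,dt/t<\infty$.

The Clarke subdifferential $\partial f(x)$ of a locally Lipschitz function is the convex hull of the limits of its gradients at points tending to $x$. Its calculus can be found in [3]. A point is *critical* if $0\in\partial f(x)$. The normal cone to a convex set $M$ at $x$ is denoted by $N(M,x)$.

**Definition 2.1** A function $f:\Omega\to\mathbb R$ is *quasiconvex* if
$$f((1-\theta)x+\theta y)\le\max\{f(x),f(y)\}\qquad(x,y\in\Omega,\ 0<\theta<1).$$
As in [8], it is *strongly quasiconvex* if the inequality is strict for $x\ne y$.

If $f$ is continuous and quasiconvex, and $p=\nabla f(x)$ exists and is nonzero, then
$$p^T(y-x)\ge0\ \Longrightarrow\ f(y)\ge f(x).\tag{1}$$
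Indeed, $f(y)<f(x)$ gives $p^T(z-x)\le0$ for all $z$ near $y$, and hence $p^T(y-x)<0$.

**Definition 2.2** A family $G=\{(k_t,w_t):t\in T\}$, with $w_t\in\mathbb R^n$ and lower semicontinuous nondecreasing $k_t:\mathbb R\to\mathbb R$, is a *regular generator* of $\varphi(x)=\sup_tk_t(w_t^Tx)$ if

(i) $T$ is a compact metric space and $t\mapsto w_t$ is continuous;

(ii) $(t,a)\mapsto k_t(a)$ is upper semicontinuous;

(iii) the lower left Dini derivative $D_-k_t(a)$ is finite and continuous in $(t,a)$.

These are the conditions imposed on generators in [8, Theorem 3.3]. Each $k_t$ is continuous and has a continuous Dini derivative, so it is $C^1$. By Clarke's theorem on max-functions [2, Theorem 2.1], $\varphi$ is locally Lipschitz and
$$\partial\varphi(x)=\operatorname{conv}\{k_t'(w_t^Tx)w_t:\ k_t(w_t^Tx)=\varphi(x)\}.$$
The right side is the Suzuki–Kuroiwa subdifferential $\partial_G\varphi(x)$, which is therefore the same for all regular generators.

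**Definition 2.3** A function $f:\Omega\to\mathbb R$ is *regularly generated* if, on each body, it agrees with a function that has a regular generator.

The following condition is thus necessary.

**Assumption A:** From now on, $f$ is locally Lipschitz and quasiconvex on $\Omega$.

## 3 Main results

We begin with a general criterion. Call a pair $(x,y)$ *admissible* if $p=\nabla f(x)$ exists and is nonzero, and then write
$$w=p/|p|,\qquad s=w^T(y-x),\qquad r=f(y)-f(x).$$

**Definition 3.1** A *defect sequence* is a sequence of admissible pairs $(x_\nu,y_\nu)$ in one body such that, for some $\eta>0$,
$$s_\nu\to0,\qquad r_\nu<|p_\nu|s_\nu-\eta|s_\nu|.$$

**Lemma 3.1** *Every defect sequence has a subsequence along which $x_\nu\to\bar x$ and $y_\nu\to\bar y$, the function $f$ is constant on $[\bar x,\bar y]$, and, for some $L$,*
$$s_\nu\ne0,\qquad |r_\nu|\le L|s_\nu|,\qquad f(y_\nu-s_\nu w_\nu)\ge f(x_\nu).$$

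*Proof* Let $L$ be a Lipschitz constant on a larger body. For large $\nu$, the last inequality follows from (1). It gives $r_\nu\ge-L|s_\nu|$, while $r_\nu<L|s_\nu|$ by definition. This proves the three displayed assertions.

Pass to a subsequence along which $x_\nu,y_\nu,w_\nu$ converge to $\bar x,\bar y,\bar w$. Then $\bar w^T(\bar y-\bar x)=0$ and $f(\bar y)=f(\bar x)$. By (1), $f(z)\ge f(\bar x)$ when $\bar w^T(z-\bar x)>0$, and by continuity also when $\bar w^T(z-\bar x)=0$. Quasiconvexity gives the reverse inequality on $[\bar x,\bar y]$. □

**Theorem 3.1** (Characterization) *Under Assumption A, the following are equivalent:*

(a) *$f$ is regularly generated;*

(b) *$f$ has no defect sequence; that is, for each body $X$ there is a modulus $\mu$ such that all admissible pairs in $X$ satisfy*
$$r\ge|p|s-|s|\mu(|s|).\tag{2}$$

*If $f$ has no critical points, they are also equivalent to each of the following:*

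(c) *for each body $X$ there is a modulus $\mu$ such that, for all $x,y\in X$ and $p\in\partial f(x)$,*
$$p^T(y-x)\le f(y)-f(x)+\Delta\mu(\Delta),\qquad \Delta:=|f(y)-f(x)|;$$

(d) *for each body $X$ there is a modulus $\mu$ such that, for all $x,y\in X$ and $\theta\in[0,1]$,*
$$f((1-\theta)x+\theta y)\le(1-\theta)f(x)+\theta f(y)+\theta(1-\theta)\Delta\mu(\Delta).$$

*Proof* The two forms of (b) agree because $(|p|s-r)/|s|$ is bounded on each body when $|s|$ is bounded away from zero.

(a)⇒(b). Take a regular generator on a body containing $X$ in its interior. If $t$ is active at $x$, then $p=k_t'(w_t^Tx)w_t$, so $w_t^T(y-x)=|w_t|s$. The $w_t$ are bounded, and the $k_t'$ are equicontinuous on bounded intervals. Hence (2) follows from $f(y)\ge k_t(w_t^Ty)$.

(b)⇒(a). Fix $X$ and its modulus. For $\gamma\ge0$ put
$$\Psi(\gamma,s)=\int_0^s\big(\gamma-2\operatorname{sgn}(a)\mu(|a|)\big)_+\,da .$$
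This function is nondecreasing and concave in $s$, and its $s$-derivative is jointly continuous. We claim that all admissible pairs in $X$ satisfy
$$r\ge\Psi(|p|,s).\tag{3}$$
For $s\le0$, this follows from (2). For $s>0$, let $s_0$ be the largest number in $(0,s]$ with $2\mu(s_0)\le|p|$, and put $y_0=x+(s_0/s)(y-x)$. By (2),
$$f(y_0)-f(x)\ge\Psi(|p|,s_0)=\Psi(|p|,s)>0.$$
Quasiconvexity then gives $f(y)\ge f(y_0)$, which proves (3).

Let $T$ be the closure of the set of triples $(x,p/|p|,|p|)$ with $x\in X$ and $p=\nabla f(x)\ne0$. For $t=(x,w,\gamma)\in T$, set
$$w_t=w,\qquad k_t(a)=f(x)+\Psi(\gamma,a-w^Tx).$$
Add one isolated index carrying the constant function $\min_Xf$. This is a regular generator of a function $\varphi$, and $\varphi\le f$ on $X$ by (3).

Now let $y\in\operatorname{int}X$ and $\min_Xf<\alpha<f(y)$. By Rademacher's theorem and polar coordinates about $y$, there is $z\in\operatorname{int}X$ with $f(z)<\alpha$ such that $f$ is differentiable almost everywhere on $[z,y]$. Absolute continuity along this segment gives a point $x$ with $f(x)>\alpha$ and $\nabla f(x)^T(y-x)>0$. The corresponding member of the generator yields $\varphi(y)\ge f(x)>\alpha$. Thus $\varphi=f$ on $\operatorname{int}X$, and by continuity on $X$.

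(b)⇒(c). Work on a larger body, of diameter $R$. As there are no critical points, all gradients there satisfy $|p|\ge c$ for some $c>0$. Suppose that $|p|s>r$. If $s\le0$, then $|r|\ge c|s|$. If $s>0$, then (3) gives $r\ge\Psi(c,s)\ge s\Psi(c,R)/R$. In both cases $|s|\le C|r|$, so (2) gives (c) for gradients, with a new modulus. Taking limits and convex combinations extends it to $\partial f(x)$ for $x\in X$.

(c)⇒(d). Assume $f(x)\le f(y)$, and put $z=(1-\theta)x+\theta y$ and $e=f(z)-f(x)-\theta\Delta$. We may suppose $e>0$, so that $f(x)\le f(z)\le f(y)$. Apply (c) to $(z,x)$ and $(z,y)$ with the same subgradient, and add with weights $1-\theta$ and $\theta$. This gives
$$e\le\mu(\Delta)\big(2\theta(1-\theta)\Delta+e\big).$$
If $\mu(\Delta)\le1/2$, we obtain (d) with $4\mu$. Otherwise $\Delta\mu(\Delta)$ is bounded away from zero, while Lipschitz continuity gives $e\le C\theta(1-\theta)$. So a multiple of $\mu$ works in all cases.

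(d)⇒(b). Letting $\theta\downarrow0$ gives $|p|s-r\le|r|\mu(|r|)$. By Lemma 3.1, this excludes defect sequences. □

For smooth functions the criterion becomes pointwise, and critical points are allowed.

**Theorem 3.2** (The $C^1$ case) *A quasiconvex $f\in C^1(\Omega)$ is regularly generated if and only if $\nabla f$ is constant on every segment on which $f$ is constant. Equivalently, $\nabla f$ is constant on $\operatorname{argmin}_Mf$ for every convex $M\subseteq\Omega$.*

*Proof* The two conditions agree because solution sets are convex and $M$ may be a segment.

Let $f$ be regularly generated and constant on a segment $I$. If $\nabla f$ vanishes on $I$, there is nothing to prove. Otherwise take $x\in I$ with $p=\nabla f(x)\neq0$. For $y\in I$ we have $p^T(y-x)=0$, so (2) gives $f(y+h)\ge f(y)+p^Th-o(|h|)$. Hence $\nabla f(y)=p$.

Conversely, assume the condition on segments, and take a defect sequence as in Lemma 3.1. Then $\nabla f(\bar y)=\nabla f(\bar x)$, and the mean value theorem gives
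$$r_\nu\ge f(y_\nu)-f(y_\nu-s_\nu w_\nu)=s_\nu\big(|p_\nu|+o(1)\big),$$
a contradiction. □

Three consequences are immediate.

(1) Every strongly quasiconvex $C^1$ function is regularly generated.

(2) So is every real-analytic quasiconvex function on $\mathbb R^n$ with bounded sublevel sets. If it were constant on a nontrivial segment, it would be constant on a line.

(3) The linear-fractional function $x_2/x_1$ on $\{x_1>0\}$ is not regularly generated.

We now turn to nonsmooth functions. In the next theorem, the pieces need not be quasiconvex.

**Theorem 3.3** (Sufficiency of the Dini condition) *Let $\omega$ be a Dini modulus and $g_1,\dots,g_N\in C^{1,\omega}(\Omega)$. If $f=\max_ig_i$ is strongly quasiconvex and has no critical points, then $f$ is regularly generated.*

*Proof* Suppose there is a defect sequence, chosen as in Lemma 3.1. Strong quasiconvexity forces $\bar x=\bar y$. Discard the pieces that are inactive at $\bar x$. Since $0\notin\operatorname{conv}\{\nabla g_i(\bar x)\}$, there are a unit vector $v$, constants $0<c\le L$, and a ball $V$ about $\bar x$ on which
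$$f=\max_ig_i,\qquad \nabla g_i^Tv\ge c,\qquad|\nabla g_i|\le L.$$
Enlarge $L$ so that $\eta\le L$ and the bound of Lemma 3.1 holds. After multiplying $\omega$ by a constant, it is a modulus of continuity of every $\nabla g_i$ on $V$. Put
$$B=\frac{L^2}{c},\quad\delta=\frac{\eta}{32B},\quad\varrho=\frac{\eta}{8LN},\quad\kappa=\min\Big\{\delta,\frac{\varrho}{6B/c+2}\Big\},\quad A=\frac{20}{\kappa^2}.$$

Fix one term $(x,y)$ of the sequence, and write $d=y-x$, $\ell=|d|$ and $S=|s|\in(0,\ell]$. Choose it so late that $V$ contains the closed ball of radius $(2+L/c)\ell$ about $x$, and
$$A\int_0^\ell\frac{\omega(t)}t\,dt\le\frac\eta8 .$$
We have $r<p^Td-\eta S$, $|r|\le LS$ and $|p^Td|\le LS$.

*Step 1: bounds along the segment.* Set $b_i(\theta)=g_i(x+\theta d)-f(x)$ and $\gamma_i=\nabla g_i(x)^Tv\in[c,L]$. Since $f(y-(LS/c)v)\le f(x)$, quasiconvexity gives
$$f\big(x+\theta d-\theta(LS/c)v\big)\le f(x)\qquad(0\le\theta\le1).$$
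Use Lipschitz continuity, and repeat the argument with $x$ and $y$ exchanged. We obtain
$$b_i(\theta)\le\min\{BS\theta,\ r+BS(1-\theta)\}.\tag{4}$$
Moreover, for $|\sigma|\le\theta S$,
$$\big|g_i(x+\theta d+\sigma v)-f(x)-b_i(\theta)-\gamma_i\sigma\big|\le E(\theta):=2\theta S\,\omega(\theta\ell).\tag{5}$$

*Step 2: a comparison function on a sector.* Define $\psi$ by
$$\psi(0)=\psi'(0)=0,\qquad \psi''(\theta)=AS\,\omega(\theta\ell)/\theta .$$
Then $0\le\psi(\theta)/\theta\le\psi'(\theta)\le\eta S/8$ on $(0,1]$. For $\varepsilon>0$ let
$$a_i=\max_{0<\theta\le1}\frac{b_i(\theta)+\psi(\theta)-\varepsilon}{\theta}.\tag{6}$$
The maximum is attained, because by (4) the quotient tends to $-\infty$ as $\theta\downarrow0$. A piece $g_{i_0}$ active at $x$ has gradient $p$ there. We can therefore fix $\varepsilon$ so small that $a_{i_0}\ge p^Td-\eta S/4$.

The function $H(\beta)=\max_j(a_j+\gamma_j\beta)$ has at most $N$ affine pieces. So, for a single index $i$, it equals $a_i+\gamma_i\beta$ on some interval
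$$[\beta_0-\varrho S,\ \beta_0+\varrho S]\subseteq[-N\varrho S,\ N\varrho S].$$
Comparison with $i_0$ at $\beta_0$ gives $a_i\ge p^Td-3\eta S/8$. Let $\theta_*$ be a maximizer in (6) for this $i$. For $\theta\ge1-\delta$, inequality (4) bounds the quotient in (6) by
$$r+4B\delta S+\eta S/8<p^Td-3\eta S/4.$$
Hence $\theta_*<1-\delta$. Also $|a_i|\le2BS$, so $|a_i-\psi'(\theta_*)|\le3BS$.

Define
$$\Phi(\theta,\sigma)=a_i\theta+\gamma_i\sigma-\psi(\theta)+\varepsilon .$$
On the sector $0<\theta\le1$, $|\sigma-\beta_0\theta|\le\varrho S\theta$, every index $j$ satisfies
$$b_j(\theta)+\gamma_j\sigma\le\theta H(\sigma/\theta)-\psi(\theta)+\varepsilon=\Phi(\theta,\sigma).\tag{7}$$
Equality holds for $j=i$ and $\theta=\theta_*$.

*Step 3: three collinear points.* Put $h=\kappa\theta_*$, $\sigma_*=\beta_0\theta_*$, and
$$\theta_\pm=\theta_*\pm h,\qquad \sigma_\pm=\sigma_*\mp h\,\frac{a_i-\psi'(\theta_*)}{\gamma_i}.$$
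Both points lie in the sector, since $\theta_+<1$ and
$$|\sigma_\pm-\beta_0\theta_\pm|\le h(3B/c+1)S\le\varrho S\theta_*/2\le\varrho S\theta_\pm .$$
Write $W=\theta_*S\,\omega(\theta_*\ell)>0$. On $[\theta_-,\theta_+]\subseteq[\theta_*/2,3\theta_*/2]$ we have $\psi''\ge\frac23AW/\theta_*^2$. The first-order terms of $\Phi$ cancel by the choice of $\sigma_\pm$, so
$$\Phi(\theta_\pm,\sigma_\pm)\le\Phi(\theta_*,\sigma_*)-\tfrac{20}3W .$$
On the other hand, $E(\theta_*)+E(\theta_\pm)\le\frac{13}2W$. By (5) and (7),
$$f(x+\theta_\pm d+\sigma_\pm v)<f(x+\theta_*d+\sigma_*v).$$
The point on the right is the midpoint of the two points on the left. This contradicts quasiconvexity. □

Our counterexamples are specified through their level curves.

**Lemma 3.2** *Let $U(\xi,\alpha)$ be locally Lipschitz on $\mathbb R^2$ and strictly concave in $\xi$, with all difference quotients in $\alpha$ lying in $[1,3]$. Define $f$ by $U(x_1,f(x))=x_2$.*

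(i) *The function $f$ is locally Lipschitz and strongly quasiconvex, and has no critical points.*

(ii) *If $U$ is a minimum of $N$ functions of class $C^{1,\omega}$ with $\alpha$-derivatives in $[1,3]$, then $f$ is a maximum of $N$ functions of class $C^{1,\omega}$.*

(iii) *Suppose that $P_\nu,Q_\nu\to0$, that $U$ is $C^1$ near $P_\nu$, and that the $\alpha$-component $\Delta_\nu$ of $Q_\nu-P_\nu$ is positive. If, for some $\eta>0$,*
$$U(Q_\nu)\ge U(P_\nu)+\nabla U(P_\nu)^T(Q_\nu-P_\nu)+\eta\Delta_\nu,\tag{8}$$
*then $f$ is not regularly generated.*

*Proof* We have $\{f\le\alpha\}=\{x_2\le U(x_1,\alpha)\}$, and the difference quotients of $f$ in $x_2$ lie in $[1/3,1]$. This gives (i).

For (ii), solve the defining equation for each piece $U_j$. The resulting functions have maximum $f$ and gradients $(-\partial_\xi U_j,1)/\partial_\alpha U_j$.

For (iii), let $x_\nu,y_\nu$ be the images of $P_\nu,Q_\nu$ under $(\xi,\alpha)\mapsto(\xi,U(\xi,\alpha))$. Then $f(y_\nu)-f(x_\nu)=\Delta_\nu\to0$, while $\nabla f(x_\nu)^T(y_\nu-x_\nu)\ge(1+\eta/3)\Delta_\nu$. This violates Theorem 3.1(c). □

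**Theorem 3.4** (Sharpness of the Dini condition) *Let $n\ge2$, and let $\omega$ be a modulus with $\int_0^1\omega(t)\,dt/t=\infty$. There is a strongly quasiconvex function on $\mathbb R^n$, without critical points, which is a maximum of four $C^{1,\omega}$ functions and is not regularly generated.*

*Proof* We construct $U$ as in Lemma 3.2. For $n>2$, the resulting function is replaced by $f(x_1,x_2+x_3^2+\dots+x_n^2)$, which has the same properties.

*Step 1: one cell.* Let $0<\ell\le1/8$. Choose $0<t_0\le\ell^2/4$ with $\omega(t_0)\le\varepsilon_*$, where $\varepsilon_*\le1/100$ is an absolute constant specified below. For $j\ge1$ put
$$t_j=4^{-j}t_0,\qquad\varepsilon_j=\omega(t_j)-\tfrac14\omega(t_{j-1})\in[0,1/100].$$
Failure of the Dini condition gives $\sum\omega(t_j)=\infty$, and hence $\sum\varepsilon_j=\infty$. Let $J$ be the first index with $\sum_{j=1}^J\varepsilon_j\ge1/16$. For $0\le j\le J$ define
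$$v_j(t,\tau)=\frac{t^2}{\ell}-c_jt+D_jt\tau+\sum_{i=j+1}^J\varepsilon_it_i,\qquad c_j=\frac14+\sum_{i=1}^j\varepsilon_i,\qquad D_j=\sum_{i=1}^j\frac{\varepsilon_i}{t_i}.$$
Then $1/4\le c_j\le3/8$, and telescoping gives $0\le D_j\le\omega(t_j)/t_j$. Also
$$v_j-v_{j-1}=\varepsilon_j\big(t\tau/t_j-t-t_j\big).\tag{9}$$

To each $v_j$ we attach an interval $I_j$ and a neighborhood $I_j^+$ of it:

| index | $I_j$ | $I_j^+$ |
|---|---|---|
| $j=0$ | $[t_1,\ \ell/4]$ | $[0.9\,t_1,\ \ell/2]$ |
| $0<j<J$ | $[t_{j+1},\ 3t_j]$ | $[0.9\,t_{j+1},\ 3.2\,t_j]$ |
| $j=J$ | $[0,\ 3t_J]$ | $[-t_J,\ 3.2\,t_J]$ |

The intervals $I_j^+$ with indices of the same parity are disjoint. Fix $\zeta\in C_c^\infty(-2,2)$ with $\zeta(t)=t$ on $[-1,1]$, and set
$$u_0(t,\tau)=-|\tau-\ell\zeta(t/\ell)|,\qquad u=\min\big(\{u_0\}\cup\{v_j:\ t\in I_j\}\big).$$
We claim that
$$v_j(t,\tau)\ge u(t,\tau)\qquad\text{for all }t\in I_j^+,\ \tau\in\mathbb R.\tag{10}$$

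For such $t$ we have $u_0=-|\tau-t|$ and $|D_jt|\le1/25$. Therefore
$$v_j\ge-c_jt-\tfrac1{25}|t|-\tfrac1{25}|\tau-t| .$$
This is at least $u_0$ if $t\le0$ or $|\tau-t|\ge t/2$.

In the remaining case, $t>0$ and $1/2<\tau/t<3/2$. By (9), $v_i\le v_{i-1}$ when $t\le t_i$, and $v_i\ge v_{i-1}$ when $t\ge3t_i$. So, if $t\le\ell/4$, the minimum of all the $v_i$ is attained at an index with $t\in I_i$. If $t>\ell/4$, that minimum is $v_0\ge0\ge u_0$. This proves (10).

It follows from (10) that, near each value of $t$, the function $u$ is the minimum of $u_0$ and a fixed finite collection of the $v_j$.

*Step 2: assembling the cells.* Carry out Step 1 with $\ell=\ell_\nu=8^{-\nu}$, $\nu\ge1$, and call the result $u^\nu$. Let $0<K_\nu\le\ell_\nu$ be small numbers, to be chosen in Step 3. The intervals $(2\ell_\nu,6\ell_\nu)$ are disjoint. Put $C_0=3+\max|\zeta''|$, and let $\phi\in C^{1,1}(\mathbb R)$ satisfy $\phi''=C_0K_\nu/\ell_\nu$ on these intervals and $\phi''=1$ almost everywhere outside them. Define
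$$U(\xi,\alpha)=2\alpha-\phi(\xi)+\begin{cases}K_\nu\,u^\nu(\xi-4\ell_\nu,\ \alpha/K_\nu),&\xi\in(2\ell_\nu,6\ell_\nu),\\ -|\alpha|,&\text{otherwise.}\end{cases}$$

*Step 3: the four pieces.* Two of them are the $C^{1,1}$ functions
$$U_\pm=2\alpha-\phi(\xi)\pm\big(\alpha-Z(\xi)\big),\qquad Z(\xi)=\sum_\nu K_\nu\ell_\nu\,\zeta(\xi/\ell_\nu-4).$$
To build the other two, work in one cell and write $t=\xi-4\ell$. Take smooth cutoffs with values in $[0,1]$ as follows. The function $\chi_j$ equals $1$ on $I_j$, is supported in $I_j^+$, and has $i$-th derivative $O(t_j^{-i})$ for $i=1,2$. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put
$$h_j(\xi,\alpha)=\chi_j(t)\,\chi(\alpha/t_j)\,K\,v_j(t,\alpha/K).$$
Now $Kv_j(t,\alpha/K)$ is $D_jt\alpha$ plus $K$ times a polynomial in $t$ that does not depend on $K$. We can therefore choose $K\le t_J$ so small that
$$|\nabla^ih_j|\le C\,\omega(t_j)\,t_j^{1-i}\qquad(i=0,1,2;\ 0\le j\le J),$$
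with an absolute constant $C$. We require $\varepsilon_*\le1/C$, so that $|\nabla h_j|\le1$. By concavity of $\omega$,
$$|\nabla h_j(z)-\nabla h_j(z')|\le2C\omega(t_j)\min\{1,|z-z'|/t_j\}\le2C\omega(|z-z'|).$$

Let $U_{\rm even}$ be $2\alpha-\phi(\xi)$ plus the sum of all $h_j$ with $j$ even, over all cells. Define $U_{\rm odd}$ likewise. In each sum the supports are disjoint and the $C^1$ norms tend to zero. Hence both functions are $C^{1,\omega}$, with $\alpha$-derivatives in $[1,3]$.

By (10) and $u\le0$, both functions majorize $U$. Wherever $u=v_j<u_0$ with $t\in I_j$, Step 1 gives $|\tau|\le\ell$. There $|\alpha|\le K\le t_j$, and both cutoffs equal $1$. Consequently
$$U=\min\{U_+,U_-,U_{\rm even},U_{\rm odd}\}.$$

By Step 1 and the choice of $\phi$, near each $\xi\ne0$ the function $U(\cdot,\alpha)$ is a finite minimum of strictly concave functions. At $\xi=0$ its left derivative is at least its right derivative, because it is a finite minimum of $C^1$ functions. So $U(\cdot,\alpha)$ is strictly concave on $\mathbb R$.

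*Step 4: the defect.* In a cell, $u=v_J$ near $P=(t,t)$ for small $t>0$. As $t\downarrow0$, the tangent affine function of $u$ at $P$ tends to $(t',\tau')\mapsto-c_Jt'$. At $Q=(t_0,t_0)$ we have
$$u(Q)=\min\{0,v_0(Q)\}\ge-t_0/4\ge-c_Jt_0+t_0/16 .$$
Passing to $U$ multiplies this excess by $K$. The term $\phi$ reduces it by at most $C_0Kt_0^2/(2\ell)\le C_0\ell Kt_0$. The increment of $\alpha$ from $P$ to $Q$ is at most $Kt_0$. Thus (8) holds with $\eta=1/20$ for all large $\nu$, provided $t$ is chosen small enough in each cell. Lemma 3.2 completes the proof. □

The next example shows that finiteness is essential in Theorem 3.3, even for weakly convex functions whose level curves are uniformly concave graphs.

**Example 1** Let $\ell_\nu=8^{-\nu}$ and $q(t,\tau)=t^2/2-1+t\tau/8-\tau^2/256$. Put $U=2\alpha-\xi^2-|\alpha|$, except on the boxes $|\xi-4\ell_\nu|\le2\ell_\nu$, $|\alpha|\le2\ell_\nu^2$. On these boxes put
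$$U=2\alpha-\xi^2+\min\big\{-|\alpha|,\ \ell_\nu^2\,q(\xi/\ell_\nu-4,\ \alpha/\ell_\nu^2)\big\}.$$
We have $q>-|\tau|$ on the boundary of $[-2,2]^2$, so $U$ is locally a minimum of quadratics away from the origin. Their Hessians show that $U+\xi^2/2$ is concave in $\xi$ and that $U-\xi^2/2$ is jointly concave. Both properties extend across the origin by continuity. The $\alpha$-slopes lie in $[1,3]$.

The function $f$ of Lemma 3.2 therefore equals $\tilde f(x_1,x_2-x_1^2/2)$, where $\tilde f$ is convex with slopes in $[1/3,1]$ in its second variable. Writing $\tilde f$ as a supremum of supporting affine functions shows that $f+x_1^2/2$ is convex. Nevertheless, the points $(t,\tau)=(0,0)$ and $(1/16,1/2)$ in each box satisfy (8) with $\eta=1/512$. Hence $f$ is strongly quasiconvex and has no critical points, but is not regularly generated.

We finish by returning to multiobjective programming. Consider the minimization of $F=(f_1,\dots,f_m)$ over a nonempty compact convex set $M\subset\Omega$. A point $\hat x\in M$ is *weakly efficient* if no $x\in M$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$.

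It is observed in [8, Remark 2] that plain weighted sums are not available for quasiconvex objectives. For regularly generated objectives without critical points, a penalty that vanishes to first order restores them.

**Theorem 3.5** (Weakly efficient solutions and multipliers) *Let $f_1,\dots,f_m$ be regularly generated and have no critical points. There is an even convex $C^1$ function $\rho$, with $\rho(0)=\rho'(0)=0$, such that the following are equivalent for every $\hat x\in M$ and every $\lambda\ge0$ with $\sum_i\lambda_i=1$:*

(i) $0\in\sum_i\lambda_i\partial f_i(\hat x)+N(M,\hat x)$;

(ii) *$\hat x$ is a global minimizer over $M$ of $\sum_i\lambda_i\big[f_i(x)+\rho\big(f_i(x)-f_i(\hat x)\big)\big]$.*

*Such a $\lambda$ exists if and only if $\hat x$ is weakly efficient. The set of these multipliers depends only on $F(\hat x)$.*

*Proof* Let $\mu$ be a common modulus in Theorem 3.1(c) on a body containing $M$, and set $\rho(a)=2\int_0^{|a|}\mu$. Adding the inequalities (c) with weights $\lambda_i$ proves (i)⇒(ii). The penalty terms have Clarke subdifferential $\{0\}$ at $\hat x$, so Fermat's rule and the sum rule prove (ii)⇒(i). Condition (ii) involves $\hat x$ only through $F(\hat x)$.

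A weakly efficient point minimizes $\max_i(f_i-f_i(\hat x))$ over $M$, which gives (i) for some $\lambda$. Conversely, suppose that $y\in M$ satisfies $f_i(y)<f_i(\hat x)$ for all $i$. By (1), limits and convex combinations, each $p_i\in\partial f_i(\hat x)$ satisfies $p_i^T(z-\hat x)\le0$ for all $z$ near $y$. Since $p_i\ne0$, we get $p_i^T(y-\hat x)<0$, which excludes (i). □

**Remark 1** This scalarization property also forces regular generation. Let $f$ satisfy Assumption A. Suppose that, for each body $M$, a single $\rho$ as above makes (i)⇒(ii) valid for all pairs consisting of $f$ and a linear objective. Given a defect sequence, use the objective $x\mapsto-p_\nu^Tx$ and equal weights at $x_\nu$. With Lemma 3.1, condition (ii) gives $\eta|s_\nu|\le2\rho(L|s_\nu|)$, which is impossible. So $f$ is regularly generated.

The last assertion of Theorem 3.5 supplements the invariance of normal directions in [8, Theorem 3.5] with invariance of the weights. It fails without regular generators, even for smooth objectives.

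**Example 2** Let $F(x)=(x_2/x_1,\,-x_2)$ and $M=[1,2]\times[-1,1]$. Every point $(a,0)$ with $1<a<2$ is weakly efficient and has objective vector $(0,0)$. Its unique multiplier is $\lambda=(a,1)/(1+a)$, which depends on $a$.
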